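\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\Hex}{\mathcal{H}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Sharp inequalities for Gabor spectrograms]{Sharp heat-flow and Bernstein inequalities for Gabor spectrograms, and the hexagonal lattice}
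\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $F$ be entire and let $\rho=\abs F^2\ee^{-\pi\abs z^2}$ belong to $L^2(\C)$, as does every Gaussian-window spectrogram of a signal in $L^2(\R)$. We prove the sharp inequality
\[
 \norm{\ee^{t\Delta}\rho}_2^2\leq\frac{\theta(1+8\pi t)}{\theta(1)}\norm\rho_2^2,\qquad t>0,
\]
where $\theta$ is the theta function of the hexagonal lattice. It gives the best lower bound for $\norm{(-\Delta)^{\alpha/2}\rho}_2/\norm\rho_2$ when $0<\alpha<1$, the best upper bound when $1<\alpha\leq2$, and the best constant in the $L^4$ Bernstein inequality in Fock space. Near-extremals are locally close to hexagonal sigma functions, outside a set carrying a small part of $\int\rho^2$. In four complex variables we prove a stronger monotonicity statement, governed by the $E_8$ lattice. The proofs rest on the maximum principle and use no numerical computation.
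\end{abstract}

\maketitle

\section{Introduction}

The short-time Fourier transform of a signal $f\in L^2(\R)$ with window $g$ is
\[
 V_gf(x,\omega)=\int_\R f(s)\overline{g(s-x)}\ee^{-2\pi\ii s\omega}\dd s.
\]
In optics and signal analysis one usually records only the spectrogram $\abs{V_gf}^2$. For the Gaussian window $h_0(s)=2^{1/4}\ee^{-\pi s^2}$, the spectrogram is described by an entire function $F$, the Bargmann transform of $f$ \cite[Section~3.4]{Groechenig}:
\[
 \abs{V_{h_0}f(x,-\omega)}^2=\rho_F(z):=\abs{F(z)}^2\ee^{-\pi\abs z^2},\qquad z=x+\ii\omega.
\]
We call $\rho=\rho_F$ the \emph{intensity} of $F$, and we use the same definition on $\C^d$. Norms are taken with respect to Lebesgue measure $m$. The Fock space $\F^p(\C^d)$ consists of the entire $F$ with $\rho_F^{1/2}\in L^p$; see \cite{JPR,Zhu}. Signals in $L^2$ correspond to $\F^2$. Our natural class is the larger space $\F^4$, defined by $\rho_F\in L^2$.

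Stability in phase retrieval depends on the rigidity that analyticity imposes on $\abs F$. Bertolini, de Dios Pont, Pineau, Ramos and Taylor \cite{BDPRT} proved local $L^2$ stability at the Gaussian. Bortolotto and Ramos \cite{BR} then found a short proof for competitors that are squares. They bound the gradient and the Laplacian of $\abs F^2$, in weighted $L^2$ norms, by the distance from $\abs F^2$ to the constants, and they close the argument with an $L^4$ Cauchy estimate. These bounds are centered at the origin, and their constants are unspecified. We ask for their translation-invariant counterparts, with best constants. In other words, we ask how the $L^2$ energy of a spectrogram can be distributed among frequencies.

At first order the answer is an identity of Carlen \cite{Carlen}:
\begin{equation}\label{eq:carlen}
 \norm{\nabla\rho}_2^2=2\pi\norm\rho_2^2,\qquad F\in\F^4(\C).
\end{equation}
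Thus all spectrograms initially lose energy at the same relative rate under the heat flow. For later times, and for derivatives of other orders, there is an extremal problem to solve. The familiar sharp inequalities for spectrograms, such as those of Lieb \cite{Lieb} and of Nicola and Tilli \cite{NT}, have Gaussian extremals. Here the best constants come from a crystal.

For a lattice $L$, put $\theta_L(y)=\sum_{\ell\in L}\ee^{-\pi y\abs\ell^2}$. Let $\Lambda\subset\C$ be a hexagonal lattice of covolume one, and write
\[
 \theta:=\theta_\Lambda,\qquad\beta:=\theta(1)\approx1.1596.
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
For every $F\in\F^4(\C)$ and every $t>0$,
\begin{equation}\label{eq:main}
 \norm{\ee^{t\Delta}\rho_F}_2^2\leq\frac{\theta(1+8\pi t)}{\theta(1)}\norm{\rho_F}_2^2.
\end{equation}
For each $t$ the constant is best possible, even for $F\in\F^2(\C)$.
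\end{theorem}

It follows that \eqref{eq:carlen} lies inside a scale of sharp inequalities, at the point where their direction changes. Put
\[
 A_\alpha:=\frac1\beta\sum_{\ell\in\Lambda}(2\pi\abs\ell)^{2\alpha}\ee^{-\pi\abs\ell^2}.
\]

\begin{corollary}\label{cor:sobolev}
For every $F\in\F^4(\C)$,
\begin{align}
 \norm{(-\Delta)^{\alpha/2}\rho_F}_2^2&\geq A_\alpha\norm{\rho_F}_2^2,\qquad0<\alpha\leq1,\label{eq:low}\\
 \norm{(-\Delta)^{\alpha/2}\rho_F}_2^2&\leq A_\alpha\norm{\rho_F}_2^2,\qquad1\leq\alpha\leq2,\label{eq:high}
\end{align}
and
\begin{equation}\label{eq:bernstein}
 \int_\C\abs{F'-\pi\bar zF}^4\ee^{-2\pi\abs z^2}\dd m\leq\frac{A_2}{16}\int_\C\abs F^4\ee^{-2\pi\abs z^2}\dd m.
\end{equation}
All constants are best possible, even for $F\in\F^2(\C)$.
\end{corollary}

The Bernstein inequality \eqref{eq:bernstein} is also a sharp estimate for a change of window. If $h_1(s)=2\sqrt\pi\,s\,h_0(s)$ is the first Hermite function, it reads
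\[
 \norm{V_{h_1}f}_4^4\leq\frac{A_2}{16\pi^2}\norm{V_{h_0}f}_4^4,\qquad\frac{A_2}{16\pi^2}\approx1.822.
\]

We next describe the near-extremals. Let $\sigma_L$ be the Weierstrass sigma function of $L$. Let $\Hex$ be the set of functions $c\,\ee^{\pi\bar z_0z}\sigma_L(z-z_0)$, where $c\neq0$, $z_0\in\C$ and $L$ is a rotation of $\Lambda$. Their intensities are periodic. Define
\[
 \Q F:=FF''''-4F'F'''+3(F'')^2,\qquad
 \Rem(F):=\int_\C\abs{\Q F}^2\ee^{-2\pi\abs z^2}\dd m+\norm{\rho_F*\eta}_2^2,
\]
where $\eta$ is the Schwartz function with $\widehat\eta(\xi)=\sin\bigl(\tfrac{\sqrt3}2\pi\abs\xi^2\bigr)\ee^{-\pi\abs\xi^2}$.

\begin{theorem}\label{thm:stability}
Fix either \eqref{eq:main} with some $t>0$, or one of \eqref{eq:low}, \eqref{eq:high} with some $\alpha\neq1$. Let $\delta(F)\geq0$ be the difference between its two sides.

\emph{(i)} There is $c>0$ such that $\delta(F)\geq c\,\Rem(F)$ for all $F\in\F^4(\C)$. In particular, the inequality is strict for $F\neq0$.

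\emph{(ii)} For all $\varepsilon,R>0$ there is $\delta_0>0$ with the following property. Let $F\in\F^4(\C)$ satisfy $\delta(F)\leq\delta_0\norm{\rho_F}_2^2$, and let $X$ be the set of $z$ for which no $G\in\Hex$ satisfies
\[
 \sup_{\abs{\zeta-z}\leq R}\abs{F(\zeta)-G(\zeta)}^2\ee^{-\pi\abs\zeta^2}<\varepsilon\rho_F(z).
\]
Then $\int_X\rho_F^2\dd m\leq\varepsilon\norm{\rho_F}_2^2$.
\end{theorem}

Equality does occur for periodic intensities, and there we obtain a sharp analogue of the Laplacian bound of \cite{BR}. We write $\mean\cdot$ for the mean over a period cell.

\begin{corollary}\label{cor:periodic}
Let $F\neq0$ be entire on $\C$, and suppose that $\rho=\rho_F$ is periodic with respect to some lattice. Then
\begin{align}
 \mean{\abs{\ee^{t\Delta}\rho}^2}&\leq\frac{\theta(1+8\pi t)}{\theta(1)}\mean{\rho^2},\qquad t>0,\label{eq:per-heat}\\
 \mean{\abs{\Delta\rho}^2}&\leq\frac{\beta A_2}{\beta-1}\inf_{c\in\R}\mean{\abs{\rho-c}^2}.\label{eq:per-var}
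\end{align}
Equality holds in \eqref{eq:per-heat} for a given $t$, or in \eqref{eq:per-var}, if and only if $F\in\Hex$.
\end{corollary}

The closest earlier results concern the limit $t\to\infty$ of \eqref{eq:per-heat}, which is $\mean{\rho^2}\geq\beta\mean\rho^2$. This is Abrikosov's problem from superconductivity \cite{Abrikosov,KRA,ABN}. When the zeros of $F$ form a lattice, it follows from Montgomery's theorem \cite{Montgomery}; for ratios of theta functions of lattices, see \cite{LW}. The general case remained open for decades. Sharp Fourier minorants of planar Gaussians were recently constructed with computer assistance \cite{OpenAI}, and the Abrikosov constant, its rigidity and its stability are treated in the preprints \cite{Ratio,Rigidity,DS}. We claim no novelty for that limiting inequality. The new results are the sharp inequalities at finite $t$ and their consequences. Our proof is independent of those works, so it also gives a short proof of the limiting inequality without computer assistance.

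In four complex variables the same method compares any two times.

\begin{theorem}\label{thm:E8}
For every $F\in\F^4(\C^4)$, the function
\[
 t\longmapsto\frac{\norm{\ee^{t\Delta}\rho_F}_2^2}{\theta_{E_8}(1+8\pi t)}
\]
is nonincreasing on $[0,\infty)$. For each pair $0\leq t_1<t_2$, the resulting inequality has the best possible constant.
\end{theorem}

The proof of Theorem~\ref{thm:main} goes as follows. We continue $\norm{\ee^{t\Delta}\rho}_2^2$ to complex times and represent it in two positive ways: as a Laplace transform, and as a power series obtained from $F(z+\zeta)F(z-\zeta)$. After division by a modular form of weight one, each representation bounds the real part on two sides of a hyperbolic quadrilateral by values on its axis of symmetry. For the hexagonal theta function all four bounds are equalities. The maximum principle then forces the ratio of the two functions to be largest at the vertex $t=0$.

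\subsection*{LLM Usage}
This paper was written by a language model. The proofs have not been formalized.

\section{Main argument}

We use the Fourier transform $\widehat\rho(\xi)=\int\rho(x)\ee^{-2\pi\ii x\cdot\xi}\dd x$ on $\R^{2d}$. Polynomials are dense in $\F^4(\C^d)$ \cite{JPR,Zhu}. Convergence in $\F^4$ implies locally uniform convergence, as well as $L^2$ convergence of the intensities. We therefore begin with polynomials.

\begin{lemma}\label{lem:two}
Let $F\neq0$ be a polynomial on $\C^d$. The measure $\mathrm d\mu=\abs{\widehat\rho(\xi)}^2\ee^{\pi\abs\xi^2}\dd\xi$ is finite. There is an even polynomial $P(r)=\sum_np_nr^n$, with all $p_n\geq0$, such that
\begin{equation}\label{eq:two}
 \int\ee^{-\pi y\abs\xi^2}\dd\mu(\xi)=(1-r)^dP(r),\qquad r=\frac{y-1}{y+1},\quad\Re y>0.
\end{equation}
For $y=1+8\pi t$ with $t\geq0$, both sides equal $\norm{\ee^{t\Delta}\rho}_2^2$. If $d=1$, then $p_4$ is a fixed positive multiple of $\int\abs{\Q F}^2\ee^{-2\pi\abs z^2}\dd m$.
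\end{lemma}

\begin{proof}
The function $\widehat\rho$ is a polynomial times $\ee^{-\pi\abs\xi^2}$, so $\mu$ is finite. Plancherel's theorem identifies the left side of \eqref{eq:two} with $\norm{\ee^{t\Delta}\rho}_2^2$.

Let $t>0$. We write this norm as a double integral against the heat kernel at time $2t$, and call the two variables $z+\zeta$ and $z-\zeta$. Since $2\pi+1/(2t)=2\pi/r$, we obtain
\[
 \norm{\ee^{t\Delta}\rho}_2^2=\Bigl(\frac4{y-1}\Bigr)^d\iint\abs{F(z+\zeta)F(z-\zeta)}^2\ee^{-2\pi\abs z^2-2\pi\abs\zeta^2/r}\dd m(z)\dd m(\zeta).
\]
Expand $F(z+\zeta)F(z-\zeta)=\sum_nH_n(z,\zeta)$, with $H_n$ homogeneous of degree $n$ in $\zeta$. The product is even in $\zeta$, so $H_n=0$ for odd $n$. Different degrees are orthogonal for a radial weight. Rescaling $\zeta$ by $\sqrt r$ and using $4r/(y-1)=2(1-r)$ gives \eqref{eq:two} for $y>1$, with
\[
 p_n=2^d\iint\abs{H_n(z,\zeta)}^2\ee^{-2\pi\abs z^2-2\pi\abs\zeta^2}\dd m(z)\dd m(\zeta).
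\]
The identity extends to $\Re y>0$ by analyticity. For $d=1$, Taylor's formula gives $H_4=\zeta^4\Q F(z)/12$.
\end{proof}

We now introduce the quadrilateral. Put
\[
 v_0=\frac1{\sqrt3},\qquad\tau_0=\ii v_0,\qquad w(\tau)=\frac{\tau-\tau_0}{\tau+\tau_0},
\]
and
\[
 D=\Bigl\{\tau:\ \Im\tau>0,\ \abs{\Re\tau}<1,\ \abs{\tau-\tfrac13}>\tfrac23,\ \abs{\tau+\tfrac13}>\tfrac23\Bigr\}.
\]
Its vertices are $\tau_0,1,\infty,-1$. It has two vertical sides $\{\pm1+\ii v:v>0\}$ and two lower sides joining $\tau_0$ to $\pm1$. For $\gamma(\tau)=(\tau-\frac13)/(\tau+1)$, the relation $\tau_0^2=-\frac13$ gives
\begin{equation}\label{eq:rotation}
 w(\gamma\tau)=\ee^{-\ii\pi/3}w(\tau),\qquad
 1-w(\gamma\tau)=\frac{\sqrt3}2\ee^{-\ii\pi/6}(\tau+1)\bigl(1-w(\tau)\bigr).
\end{equation}
The right lower side is $\{\gamma(\ii v):v>v_0\}$. In the coordinate $w$, the lower sides are the radii $\arg w=\pm\pi/3$ of the unit disc, and $D$ lies in the sector $\abs{\arg w}<\pi/3$.

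Define
\[
 a(\tau)=\sum_{j,k\in\Z}\ee^{2\pi\ii\tau(j^2+jk+k^2)},\qquad b(\tau)=a\Bigl(\frac{\tau+1}2\Bigr),
\]
so that $\theta(y)=a(\ii y/\sqrt3)$. It is classical that $a$ is a modular form of weight one for $\Gamma_0(3)$, with quadratic character \cite{DiamondShurman}, and that
\begin{equation}\label{eq:modular}
 a(\tau+1)=a(\tau),\qquad a\Bigl(-\frac1{3\tau}\Bigr)=-\ii\sqrt3\,\tau\,a(\tau).
\end{equation}
The reflection $\tau\mapsto-\bar\tau$ conjugates the values of $a$, $b$ and $w$. It therefore suffices to compute on the right half of $D$.

\begin{lemma}\label{lem:modular}
The function $b$ has a simple zero at $\tau_0$, and no other zero in $D$ or on its sides. It is positive on the vertical sides and on $\{\ii v:v>v_0\}$. Within $D$, we have $a,b\to1$ at $\infty$, while $\abs b\to\infty$ and $a/b\to1/2$ at $\pm1$. Finally, for $v>v_0$,
\begin{equation}\label{eq:sides}
 \frac{1-w}b\bigl(\gamma(\ii v)\bigr)=\ee^{\ii\pi/3}\,\frac{1-w}b(\ii v),\qquad
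 \Re\frac ab\bigl(\gamma(\ii v)\bigr)=\frac12\,\frac ab(\ii v).
\end{equation}
\end{lemma}

\begin{proof}
Since $\gamma\tau-1=-4/(3(\tau+1))$, the identities \eqref{eq:modular} give
\begin{equation}\label{eq:gamma}
 b(\gamma\tau)=-\ii\sqrt3\,\frac{\tau+1}2\,b(\tau),\qquad
 a(\gamma\tau)=-\ii\sqrt3\,\frac{\tau+1}4\,a\Bigl(\frac{\tau+1}4\Bigr).
\end{equation}
At the fixed point $\tau_0$ of $\gamma$, the first identity forces $b(\tau_0)=0$. Thus $a$ vanishes at $(1+\tau_0)/2$, an elliptic point of order three of $\Gamma_0(3)$. The valence formula gives $a$ a total of $1/3$ zeros. Hence this zero is simple, and all zeros of $a$ lie in its orbit.

The maps $\tau\mapsto(\tau\mp1)/2$ send the right and left halves of $D$ onto the two halves of the standard fundamental domain
\[
 \bigl\{u:\ \abs{\Re u}\leq\tfrac12,\ \abs{u\pm\tfrac13}\geq\tfrac13\bigr\}
\]
of $\Gamma_0(3)$. The elliptic orbit meets this domain only in the two corners, which are the images of $\tau_0$. This proves the assertion about zeros. The function $b(\ii v)$ is real and tends to $1$, so it is positive for $v>v_0$. Also $b(\pm1+\ii v)=a(\ii v/2)>0$.

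The limits at $\infty$ follow from the series. If $\tau\to1$ in $D$, then $u=-1/(3(\tau-1))$ satisfies $\Im u\to\infty$, and
\[
 a(\tau)=-\ii\sqrt3\,u\,a(u),\qquad b(\tau)=-2\ii\sqrt3\,u\,a(2u).
\]
This gives the limits at $1$.

The first identity in \eqref{eq:sides} follows from \eqref{eq:rotation} and \eqref{eq:gamma}. For the second, note that $j^2+jk+k^2$ is odd unless $j$ and $k$ are both even. Therefore
\[
 \Re a\Bigl(\frac{1+\ii v}4\Bigr)=\sum_{j,k}\cos\Bigl(\frac\pi2(j^2+jk+k^2)\Bigr)\ee^{-\pi v(j^2+jk+k^2)/2}=a(\ii v).
\]
It remains to take the quotient of the two identities in \eqref{eq:gamma}.
\end{proof}

The last lemma supplies the examples that prove sharpness. Write $z\cdot\bar u=\sum_jz_j\bar u_j$ and
\[
 W_uF(z)=\ee^{\pi z\cdot\bar u-\pi\abs u^2/2}F(z-u).
\]
The operator $W_u$ translates $\rho_F$ by $u$, and $W_uW_{u'}=\ee^{-\pi\ii\Im(u\cdot\bar u')}W_{u+u'}$. For $d=1$ it also translates $\abs{\Q F}\ee^{-\pi\abs z^2}$, because $\Q F/12$ is the coefficient of $\zeta^4$ in $F(z+\zeta)F(z-\zeta)$.

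\begin{lemma}\label{lem:periodic}
\emph{(i)} Let $L\subset\C^d$ be a lattice whose Euclidean dual is $\ii L$. There is an entire $G\neq0$ such that $\rho_G$ is $L$-periodic and
\[
 \mean{\abs{\ee^{t\Delta}\rho_G}^2}=\mean{\rho_G}^2\,\theta_L(1+8\pi t),\qquad t\geq0.
\]

\emph{(ii)} Let $F$ be entire on $\C^d$ with periodic intensity, and let $B_R=\{\abs z<R\}$. There are $F_R\in\F^2(\C^d)$ such that
\begin{equation}\label{eq:cutoff}
 \abs{F_R(z)-\mathbf 1_{B_R}(z)F(z)}\,\ee^{-\pi\abs z^2/2}\leq C\ee^{-\operatorname{dist}(z,\partial B_R)^2},
\end{equation}
with $C$ independent of $R$. For every $t\geq0$,
\[
 \frac{\norm{\ee^{t\Delta}\rho_{F_R}}_2^2}{m(B_R)}\longrightarrow\mean{\abs{\ee^{t\Delta}\rho_F}^2}\qquad(R\to\infty).
\]
\end{lemma}

\begin{proof}
(i) This is the classical construction of a theta function. The operators $W_\ell$, $\ell\in L$, commute. Products of powers of those attached to a basis of $L$ therefore define a representation $\ell\mapsto T_\ell=\pm W_\ell$. Put $g=W_u1$ and $G=\sum_{\ell\in L}T_\ell g$. Then $T_\ell G=G$, so $\rho_G$ is periodic. With the pairing $(G,g)=\int G\bar g\,\ee^{-\pi\abs z^2}\dd m$, we have
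\[
 (G,g)=\sum_{\ell\in L}\pm\ee^{-2\pi\ii\Im(\ell\cdot\bar u)}\ee^{-\pi\abs\ell^2/2}.
\]
This is a Fourier series in $u$ with constant term $1$, so we can choose $u$ with $G\neq0$.

The characters of $\C^d/L$ are $e_\ell(z)=\ee^{2\pi\ii\Im(z\cdot\bar\ell)}$, $\ell\in L$, and $e_\ell$ has frequency of length $\abs\ell$. Unfolding the sum and using the reproducing formula, we get
\[
 \int_{\C^d/L}\rho_G\,e_\ell\dd m=\int_{\C^d}g\bar G\,e_\ell\,\ee^{-\pi\abs z^2}\dd m
 =\ee^{-\pi\abs\ell^2/2}(W_\ell g,G)=\pm\ee^{-\pi\abs\ell^2/2}(g,G).
\]
Parseval's identity gives the claim.

(ii) Put $F_R(z)=\int_{B_R}F(\zeta)\ee^{\pi z\cdot\bar\zeta-\pi\abs\zeta^2}\dd m(\zeta)$. Since $\rho_F$ is bounded, the same integral over $\C^d$ equals $F(z)$. After multiplication by $\ee^{-\pi\abs z^2/2}$, the integrand has modulus $\rho_F(\zeta)^{1/2}\ee^{-\pi\abs{z-\zeta}^2/2}$. This proves \eqref{eq:cutoff}. It follows that
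\[
 \norm{\ee^{t\Delta}\rho_{F_R}-\mathbf 1_{B_R}\ee^{t\Delta}\rho_F}_2^2=O(R^{2d-1})
\]
for fixed $t$, which gives the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F\neq0$ be a polynomial. Lemma~\ref{lem:two}, with $y=\tau/\tau_0$, gives
\[
 \Theta(\tau):=\int\ee^{\sqrt3\pi\ii\tau\abs\xi^2}\dd\mu(\xi)=\bigl(1-w(\tau)\bigr)P\bigl(w(\tau)\bigr).
\]
This function is bounded in the upper half-plane and tends to zero at $\infty$. Since $w(-1/(3\tau))=-w(\tau)$ and $P$ is even, $\Theta$ satisfies the second identity in \eqref{eq:modular}. Hence $\Theta(\ii v)/a(\ii v)$ is invariant under $v\mapsto1/(3v)$, and
\[
 M:=\sup_{v>0}\frac{\Theta(\ii v)}{a(\ii v)}>0
\]
is attained at some $v_*\geq v_0$. Inequality \eqref{eq:main} says that it is attained at $v_0$. To prove this, consider the holomorphic function
\[
 K:=\frac{Ma-\Theta}b\qquad\text{on }D.
\]
By the choice of $M$, we have $K(\ii v)\geq0$ for $v>v_0$.

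On the vertical sides we use the positivity of $\mu$. We have $\Re\Theta(1+\ii v)=\Theta(\ii v)-N(v)$, where
\[
 N(v):=2\int\sin^2\Bigl(\frac{\sqrt3}2\pi\abs\xi^2\Bigr)\ee^{-\sqrt3\pi v\abs\xi^2}\dd\mu(\xi)\geq0.
\]
Since $a$ is periodic and $b(1+\ii v)>0$,
\begin{equation}\label{eq:vertical}
 \Re K(1+\ii v)=\frac{Ma(\ii v)-\Theta(\ii v)+N(v)}{b(1+\ii v)}\geq\frac{N(v)}{b(1+\ii v)}\geq0,\qquad v>0.
\end{equation}

On the lower sides we use the positivity of the $p_n$. Let $v>v_0$ and $r=w(\ii v)\in(0,1)$. By \eqref{eq:rotation} and \eqref{eq:sides},
\[
 \Re\frac\Theta b\bigl(\gamma(\ii v)\bigr)=\frac{1-r}{b(\ii v)}\sum_{n\text{ even}}p_nr^n\cos\frac{(n-1)\pi}3.
\]
The cosine equals $1/2$ if $n\equiv0,2\pmod6$, and $-1$ if $n\equiv4\pmod 6$. Together with the second identity in \eqref{eq:sides}, this yields
\begin{equation}\label{eq:lower}
 \Re K\bigl(\gamma(\ii v)\bigr)=\frac12K(\ii v)+\frac32\,\frac{1-r}{b(\ii v)}\sum_{n\equiv4\ (\mathrm{mod}\ 6)}p_nr^n\geq0.
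\end{equation}

By symmetry, $\Re K\geq0$ on all four sides. Lemma~\ref{lem:modular} shows that $K\to M$ at $\infty$, that $K\to M/2$ at $\pm1$, and that $K=O(\abs w^{-1})$ at $\tau_0$. On $D$ we have
\[
 \Re w^{-5/4}\geq\cos(5\pi/12)\abs w^{-5/4}>0.
\]
For $\varepsilon>0$, the harmonic function $\Re K+\varepsilon\Re w^{-5/4}$ thus has nonnegative lower limit at every boundary point. It is therefore nonnegative. Letting $\varepsilon\to0$ gives $\Re K\geq0$ in $D$.

If $v_*>v_0$, then $\Re K$ vanishes at the interior point $\ii v_*$, and so vanishes identically. This contradicts $K\to M>0$ at $\infty$. Hence $v_*=v_0$, that is,
\begin{equation}\label{eq:M}
 M=\norm\rho_2^2/\beta.
\end{equation}
This proves \eqref{eq:main} for polynomials, and by density for all $F\in\F^4(\C)$.

A lattice $L\subset\C$ of covolume one has dual $\ii L$. Apply Lemma~\ref{lem:periodic}(i) to $L=\Lambda$, and then part (ii) to the resulting $G$. For every $t>0$, the ratio $\norm{\ee^{t\Delta}\rho_{G_R}}_2^2/\norm{\rho_{G_R}}_2^2$ tends to $\theta(1+8\pi t)/\theta(1)$. The constant is therefore sharp.
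\end{proof}

\subsection{Proof of the Sobolev and Bernstein inequalities}

\begin{proof}[Proof of Corollary~\ref{cor:sobolev}]
Let $F$ be a polynomial, and put $\rho_1=\pi^{-1}\abs{F'-\pi\bar zF}^2\ee^{-\pi\abs z^2}$. Differentiation gives
\[
 \abs{\nabla\rho}^2=4\pi\rho\rho_1,\qquad\Delta\rho=4\pi(\rho_1-\rho).
\]
From $\int\rho\Delta\rho=-\int\abs{\nabla\rho}^2$ we get $\int\rho\rho_1=\frac12\int\rho^2$. This proves \eqref{eq:carlen}, and also
\begin{equation}\label{eq:laplacian}
 \norm{\Delta\rho}_2^2=16\pi^2\norm{\rho_1}_2^2=16\int_\C\abs{F'-\pi\bar zF}^4\ee^{-2\pi\abs z^2}\dd m.
\end{equation}
Differentiating $\theta(1/y)=y\theta(y)$ at $y=1$ gives $A_1=2\pi$. This settles $\alpha=1$.

Let $\delta_t\geq0$ be the difference between the two sides of \eqref{eq:main}. Its Taylor coefficients of orders zero and one vanish, and
\begin{equation}\label{eq:taylor}
 \delta_t=2t^2\bigl(A_2\norm\rho_2^2-\norm{\Delta\rho}_2^2\bigr)+O(t^3).
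\end{equation}
This proves \eqref{eq:high} for $\alpha=2$, and hence \eqref{eq:bernstein}. For the remaining exponents we use, for $u\geq0$ and suitable $c_\alpha>0$,
\begin{align*}
 u^\alpha&=c_\alpha\int_0^\infty(1-\ee^{-2tu})\,t^{-1-\alpha}\dd t,&&0<\alpha<1,\\
 u^\alpha&=c_\alpha\int_0^\infty(\ee^{-2tu}-1+2tu)\,t^{-1-\alpha}\dd t,&&1<\alpha<2.
\end{align*}
Put $u=4\pi^2\abs\xi^2$ and integrate against the signed measure
\[
 \abs{\widehat\rho}^2\dd\xi-\frac{\norm\rho_2^2}\beta\sum_{\ell\in\Lambda}\ee^{-\pi\abs\ell^2}\,\boldsymbol\delta_\ell,
\]
where $\boldsymbol\delta_\ell$ is the unit mass at $\ell$. This measure annihilates $1$ and $u$. Therefore
\begin{equation}\label{eq:subordination}
 \norm{(-\Delta)^{\alpha/2}\rho}_2^2-A_\alpha\norm\rho_2^2=\operatorname{sgn}(1-\alpha)\,c_\alpha\int_0^\infty\delta_t\,t^{-1-\alpha}\dd t,
\end{equation}
which completes the polynomial case.

Now let polynomials $F_j$ converge to $F$ in $\F^4$. Applying \eqref{eq:bernstein} to $F_j-F_k$ shows that the corresponding functions $\rho_1$ converge in $L^2$. Hence $\rho_{F_j}\to\rho_F$ in the Sobolev space $H^2$, and all the inequalities pass to the limit, as does \eqref{eq:laplacian}.

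For sharpness, take the functions $G_R$ from the proof of Theorem~\ref{thm:main}. Let $\nu_R$ be the law of $u=4\pi^2\abs\xi^2$ under the probability density $\abs{\widehat{\rho_{G_R}}}^2/\norm{\rho_{G_R}}_2^2$. The Laplace transforms of $\nu_R$ converge, so $\nu_R$ converges weakly to a probability measure whose moment of order $\alpha$ is $A_\alpha$. The second moments of $\nu_R$ are at most $A_2$. Hence the moments of order $\alpha<2$ converge to $A_\alpha$. The second moments converge to $A_2$ by lower semicontinuity.
\end{proof}

\section{Near-extremals and periodic intensities}

We first identify the solutions of $\Q F=0$ that can occur as limits.

\begin{lemma}\label{lem:ode}
Let $F$ be entire with $\Q F=0$. If $\rho_F$ has at most polynomial growth and is not integrable, then $F\in\Hex$.
\end{lemma}

\begin{proof}
The meromorphic function $q=-(F'/F)'$ satisfies $6q^2-q''=\Q F/F^2=0$. Hence either $q=0$, or $q$ is nonconstant and $(q')^2=4q^3-g_3$ for some constant $g_3$. If $q=0$ or $g_3=0$, then $F$ is $\ee^{cz+c'}$ or $(z-z_0)\ee^{cz+c'}$, and $\rho_F$ is integrable.

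Thus $q$ is a translate of a Weierstrass function with invariants $g_2=0$ and $g_3\neq0$. Its lattice $L$ is hexagonal, of some covolume $V$, and $F=\ee^{cz+c'}\sigma_L(z-z_0)$. By rotational symmetry and Legendre's relation, the quasi-period attached to $\ell\in L$ is $\pi\bar\ell/V$. So $\abs{\sigma_L}^2\ee^{-\pi\abs z^2/V}$ is periodic, and $\rho_F$ is a nonzero periodic function times
\[
 \exp\Bigl(\pi(V^{-1}-1)\abs z^2+2\Re\bigl((c-\pi\bar z_0/V)z\bigr)\Bigr).
\]
Non-integrability excludes $V>1$. Polynomial growth then forces $V=1$ and $c=\pi\bar z_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
(i) By Fatou's lemma and the approximation used above, we may assume that $F\neq0$ is a polynomial. Positive constants $c$ below do not depend on $F$. Keep the notation of the proof of Theorem~\ref{thm:main}. By \eqref{eq:M}, $K$ is holomorphic at $\tau_0$. So $\Re K$ is a nonnegative harmonic function, continuous up to the whole boundary of $D$. Moreover,
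\begin{equation}\label{eq:deficit}
 \delta_t=b(\ii v)K(\ii v),\qquad v=(1+8\pi t)/\sqrt3.
\end{equation}

The function $N$ is decreasing, and $N(\sqrt3)=2\norm{\rho*\eta}_2^2$. By \eqref{eq:vertical}, $\Re K\geq c\norm{\rho*\eta}_2^2$ on $\{1+\ii v:1\leq v\leq\sqrt3\}$. By \eqref{eq:lower}, $\Re K\geq cp_4$ on $\{\gamma(\ii v):1\leq v\leq2\}$. Integrating against harmonic measure gives
\begin{equation}\label{eq:interior}
 K(\ii v)\geq c(v)\Rem(F),\qquad v>v_0,
\end{equation}
where $c(v)$ is positive and continuous. By \eqref{eq:deficit} and \eqref{eq:subordination}, this proves the estimate in all cases except $\alpha=2$.

For $\alpha=2$, regard $K$ as a function of $w$. Since $b$ has a simple zero at $\tau_0$, \eqref{eq:taylor} and \eqref{eq:deficit} give
\[
 K=kw+O(w^2),
\]
where $k$ is a fixed positive multiple of $\delta(F)$. We have $\abs w^2\geq1/3$ on the vertical sides, so the sector
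\[
 \Sigma=\{0<\abs w<\tfrac12,\ \abs{\arg w}<\pi/3\}
\]
lies in $D$. By \eqref{eq:lower} and \eqref{eq:interior}, $\Re K\geq c\Rem(F)$ on the parts of the lower sides where $\frac14\leq\abs w\leq\frac34$. The harmonic measure of these parts is bounded below on the closed circular arc of $\partial\Sigma$. Hence the minimum $k_1$ of $\Re K/\Re w$ on this arc satisfies $k_1\geq c\Rem(F)$.

Put $k_0=\inf_{0<r\leq1/2}K(r)/r$, so that $k_0\leq k$. It suffices to show that $k_0\geq k_1$. Suppose not. The harmonic function $\Re(K-k_0w)$ is then positive on the closed arc. By \eqref{eq:lower}, it is nonnegative on the two radii of $\Sigma$. Since $\Re w^{3/2}$ vanishes on these radii, the maximum principle gives an $\varepsilon>0$ such that
\[
 K(r)\geq k_0r+\varepsilon r^{3/2},\qquad0<r\leq\tfrac12.
\]
So the infimum defining $k_0$ is approached as $r\to0$, which means that $k_0=k$. The last inequality now contradicts $K(r)=kr+O(r^2)$.

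Finally, $\Rem(F)>0$ for every nonzero $F\in\F^4$, because $\widehat\eta\neq0$ almost everywhere.

(ii) Suppose that the statement fails for some $\varepsilon$ and $R$. By (i), there are functions $F_j$, with intensities $\rho_j$ and exceptional sets $X_j$, such that
\[
 \Rem(F_j)\leq j^{-2}\norm{\rho_j}_2^2,\qquad\int_{X_j}\rho_j^2\dd m>\varepsilon\norm{\rho_j}_2^2.
\]
Let $\omega(z)=(1+\abs z)^{-3}$, whose integral is $\pi$, and put
\[
 U_j=\rho_j^2*\omega,\qquad E_j=\bigl(\abs{\Q F_j}^2\ee^{-2\pi\abs z^2}+\abs{\rho_j*\eta}^2\bigr)*\omega.
\]
With $T=2\pi/\varepsilon$,
\[
 \int_{\{U_j>T\rho_j^2\}}\rho_j^2\dd m\leq\frac\varepsilon2\norm{\rho_j}_2^2,\qquad
 \int_{\{E_j>\rho_j^2/j\}}\rho_j^2\dd m\leq\frac\pi j\norm{\rho_j}_2^2.
\]
For large $j$ there is therefore a point $z_j\in X_j$ outside both sets, with $\rho_j(z_j)>0$. The class $\Hex$ is invariant under the operators $W_u$ and under nonzero scalars. We may thus assume that
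\[
 z_j=0,\qquad F_j(0)=1,\qquad U_j(0)\leq T,\qquad E_j(0)\leq1/j.
\]

The submean inequality $\rho_j(z)^2\leq C\int_{\abs{\zeta-z}<1}\rho_j^2\dd m$ gives $\rho_j(z)^2\leq C'T(1+\abs z)^3$. By Montel's theorem, a subsequence of $F_j$ converges locally uniformly to an entire $F$. We have $F(0)=1$, and $\rho_F$ has at most polynomial growth. Also $\rho_j*\eta\to\rho_F*\eta$ pointwise, by dominated convergence. Since $E_j(0)\to0$, Fatou's lemma gives $\Q F=0$ and $\rho_F*\eta=0$.

If $\rho_F$ were integrable, the last identity would force $\widehat{\rho_F}=0$, contrary to $F(0)=1$. Hence $F\in\Hex$ by Lemma~\ref{lem:ode}. Taking $G=F$ contradicts $0\in X_j$ for large $j$ in the subsequence.
\end{proof}

\subsection{Proof of the periodic statement}

\begin{proof}[Proof of Corollary~\ref{cor:periodic}]
If $\ell$ is a period of $\rho$, then $W_\ell F$ and $F$ have the same modulus, so they differ by a unimodular constant. Thus $\Psi:=\abs{\Q F}^2\ee^{-2\pi\abs z^2}$ is periodic.

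Take $F_R$ from Lemma~\ref{lem:periodic}(ii). Apply Cauchy's estimates on the unit disc to $W_{-z}F_R$ and $W_{-z}F$. By \eqref{eq:cutoff}, the differences $\Delta\rho_{F_R}-\Delta\rho$ and $\abs{\Q F_R}^2\ee^{-2\pi\abs z^2}-\Psi$ tend to zero uniformly on $B_{R-\sqrt R}$. We now apply Theorem~\ref{thm:stability}(i) to $F_R$, divide by $m(B_R)$ and let $R\to\infty$. This gives
\begin{equation}\label{eq:per-stable}
 \mean{\abs{\ee^{t\Delta}\rho}^2}+c_t\mean\Psi\leq\frac{\theta(1+8\pi t)}\beta\mean{\rho^2},\qquad
 \mean{\abs{\Delta\rho}^2}+c\mean\Psi\leq A_2\mean{\rho^2},
\end{equation}
with $c_t,c>0$. The first inequality contains \eqref{eq:per-heat}. Letting $t\to\infty$ gives $\mean\rho^2\leq\mean{\rho^2}/\beta$, and hence
\[
 \inf_{c\in\R}\mean{\abs{\rho-c}^2}=\mean{\rho^2}-\mean\rho^2\geq\frac{\beta-1}\beta\mean{\rho^2}.
\]
Together with the second inequality in \eqref{eq:per-stable}, this proves \eqref{eq:per-var}.

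Equality in either statement forces $\Psi=0$, and then $F\in\Hex$ by Lemma~\ref{lem:ode}. Conversely, the function $G$ of Lemma~\ref{lem:periodic}(i), with $L=\Lambda$, gives equality in both statements, so it belongs to $\Hex$. All members of $\Hex$ have the same intensity up to a rigid motion and a positive factor. Hence they all give equality.
\end{proof}

\section{Four complex variables}

We recall some classical facts; see \cite[Chapter~VII]{Chandrasekharan}. Let $\vartheta_2,\vartheta_3,\vartheta_4$ be the Jacobi theta constants with nome $\ee^{\pi\ii\tau}$. Put $\lambda=\vartheta_2^4/\vartheta_3^4$ and $x=\lambda(1-\lambda)$. Then
\[
 \vartheta_3^8(-1/\tau)=\tau^4\vartheta_3^8(\tau),\qquad x(-1/\tau)=x(\tau),
\]
and
\begin{equation}\label{eq:shift}
 \vartheta_3^8(\tau\pm1)=(1-\lambda(\tau))^2\vartheta_3^8(\tau),\qquad
 x(\tau\pm1)=-\frac{\lambda(\tau)}{(1-\lambda(\tau))^2}.
\end{equation}
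Consider the region $\{\Im\tau>0,\ \abs{\Re\tau}<1,\ \abs\tau\geq1\}$, with the two halves of its circular side identified by $\tau\mapsto-1/\tau$. The function $x$ maps it conformally onto $\Omega=\C\setminus(-\infty,0]$. The vertical sides go to the two sides of the slit, the cusp $\infty$ goes to $0$, and the cusps $\pm1$ go to $\infty$. On the imaginary axis, $\lambda$ ranges over $(0,1)$ and $x$ over $(0,\frac14]$.

The Eisenstein series $E_4=\vartheta_3^8(1-x)$ has period one, and $\theta_{E_8}(y)=E_4(\ii y)$. Finally, $\abs{\vartheta_3^8x}=\abs{\vartheta_2^4\vartheta_4^4}\sim\abs{\tau\mp1}^{-4}$ as $\tau\to\pm1$ in the region.

\begin{proof}[Proof of Theorem~\ref{thm:E8}]
By density, we may assume that $F\neq0$ is a polynomial. Put
\[
 \Theta(\tau)=\int\ee^{\pi\ii\tau\abs\xi^2}\dd\mu(\xi).
\]
By Lemma~\ref{lem:two} with $d=4$, this function is bounded, tends to zero at $\infty$, and satisfies $\Theta(-1/\tau)=\tau^4\Theta(\tau)$. The ratio $\Theta(\ii y)/E_4(\ii y)$ is positive and tends to zero as $y\to\infty$. It therefore suffices to show that it has no critical point in $(1,\infty)$.

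Suppose that $y_1>1$ is a critical point, with value $M>0$, and let $x_1=x(\ii y_1)\in(0,\frac14)$. Define
\[
 V=\vartheta_3^8\,(x-x_1)^2,\qquad
 K=\frac{\Theta-ME_4}V=\frac{\Theta/\vartheta_3^8+M(x-1)}{(x-x_1)^2}.
\]
The function $K$ is invariant under $\tau\mapsto-1/\tau$, and its numerator vanishes to second order at $x_1$. So $K$ is a holomorphic function of $x\in\Omega$, continuous up to either side of the slit. Since $\Theta/\vartheta_3^8=o(\abs x)$ as $x\to\infty$,
\begin{equation}\label{eq:ends}
 K\to-\frac M{x_1^2}\quad(x\to0),\qquad K=\frac{M+o(1)}x\quad(x\to\infty).
\end{equation}

Let $v>0$ and $\lambda=\lambda(\ii v)$. We have
\[
 \abs{\lambda(1-\lambda)-x_1}\leq\frac\lambda{1-\lambda}+x_1(1-\lambda),
\]
because both $\lambda(1-\lambda)$ and $x_1\lambda$ are at most $\lambda/(1-\lambda)$. By \eqref{eq:shift}, this says that $0\leq V(\ii v)\leq V(\pm1+\ii v)$. Also $\Re\Theta(\pm1+\ii v)\leq\Theta(\ii v)$, since $\mu\geq0$. Consequently,
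\[
 \Re K(\pm1+\ii v)\leq\frac{V(\ii v)}{V(\pm1+\ii v)}K(\ii v)\leq\kappa,\qquad
 \kappa:=\max\Bigl\{0,\ \sup_{0<x\leq1/4}K\Bigr\}.
\]
By \eqref{eq:ends} and the maximum principle, $\Re K\leq\kappa$ in $\Omega$. If $\kappa>0$, then $\kappa$ is attained at a point of $(0,\frac14]$, so $K$ is constant. This contradicts \eqref{eq:ends}. Hence $\Re K\leq0$ in $\Omega$. But \eqref{eq:ends} gives $\Re K>0$ for large positive $x$. This contradiction proves monotonicity.

For sharpness, realize $E_8$ as the set of vectors in $\Z^8\cup(\Z+\frac12)^8$ with even coordinate sum. It is self-dual and invariant under multiplication by $\ii$ on $\C^4=\R^8$. Lemma~\ref{lem:periodic} therefore applies with $L=E_8$. For the resulting functions $G_R$, the quotient of the values at $t_1$ and $t_2$ tends to $1$.
\end{proof}

\section{Comments}

\subsection{Comparison to \cite{BR}}

Identity \eqref{eq:laplacian} is the translation-invariant form of the relation between Laplacian energy and the $L^4$ norm of $F'$ used in \cite{BR}. Likewise, \eqref{eq:bernstein} and \eqref{eq:per-var} correspond to the Cauchy estimate and the Laplacian bound of that paper. The weights differ, so our results do not contain its theorem, and we do not prove stable phase retrieval at new signals.

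The square is essential here as well, since Lemma~\ref{lem:two} uses that $\norm{\ee^{t\Delta}\rho}_2^2$ is a Hermitian form in $F\otimes F$. The corresponding flatness question for $\rho^{1/2}$ is Hedenmalm's planar zero packing problem \cite{Hedenmalm}, which our argument does not address. We also do not prove the analogue of Theorem~\ref{thm:E8} in one variable: Theorem~\ref{thm:main} compares each time only with $t=0$.

\subsection{The two kinds of positivity and linear programming bounds}

The ingredients of Lemma~\ref{lem:two} are classical. The measure $\mu$ is, up to an orthogonal change of variables, the squared modulus of the ambiguity function. The evenness of $P$ is the radial part of Siebert's observation that this function is its own Fourier transform \cite{Siebert}. The numbers $p_n$ are the pair amplitudes associated with Haldane's pseudopotentials \cite{Haldane}, and $2\Q F$ is the fourth Hirota derivative of $F$ \cite{Hirota}.

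The factor $\sin^2$ in $N$, which vanishes at all lattice radii, is familiar from the work of Viazovska \cite{Viazovska} and of Cohn, Kumar, Miller, Radchenko and Viazovska \cite{CKMRV}. In the linear programming method \cite{CK}, one constructs an auxiliary function and then verifies its sign. The proofs above construct no such function. In one variable this is possible because the inequalities $p_n\geq0$, for $n\equiv4\pmod6$, supply the boundary condition on the lower sides of $D$.

\begin{thebibliography}{99}

\bibitem{Abrikosov} A.~A. Abrikosov, \emph{On the magnetic properties of superconductors of the second group}, Sov. Phys. JETP \textbf{5} (1957), 1174--1182.

\bibitem{ABN} A.~Aftalion, X.~Blanc and F.~Nier, \emph{Lowest Landau level functional and Bargmann spaces for Bose--Einstein condensates}, J. Funct. Anal. \textbf{241} (2006), 661--702.

\bibitem{BDPRT} S.~Bertolini, J.~de Dios Pont, B.~Pineau, J.~P.~G. Ramos and M.~A. Taylor, \emph{$L^2$-stability for STFT phase retrieval}, arXiv:2605.20527.

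\bibitem{BR} C.~Bortolotto and J.~P.~G. Ramos, \emph{A complex-analytic proof of square-restricted stable phase retrieval in Fock space}, arXiv:2608.26365.

\bibitem{Carlen} E.~A. Carlen, \emph{Some integral identities and inequalities for entire functions and their application to the coherent state transform}, J. Funct. Anal. \textbf{97} (1991), 231--249.

\bibitem{Chandrasekharan} K.~Chandrasekharan, \emph{Elliptic Functions}, Springer, 1985.

\bibitem{CK} H.~Cohn and A.~Kumar, \emph{Universally optimal distribution of points on spheres}, J. Amer. Math. Soc. \textbf{20} (2007), 99--148.

\bibitem{CKMRV} H.~Cohn, A.~Kumar, S.~D. Miller, D.~Radchenko and M.~Viazovska, \emph{Universal optimality of the $E_8$ and Leech lattices and interpolation formulas}, Ann. of Math. \textbf{196} (2022), 983--1082.

\bibitem{DiamondShurman} F.~Diamond and J.~Shurman, \emph{A First Course in Modular Forms}, Springer, 2005.

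\bibitem{DS} G.~Di Fratta and V.~V. Slastikov, \emph{The triangular Abrikosov constant and the Thomas--Fermi $\Gamma$-limit of rotating Bose--Einstein condensates}, arXiv:2611.17543.

\bibitem{Groechenig} K.~Gr\"ochenig, \emph{Foundations of Time-Frequency Analysis}, Birkh\"auser, 2001.

\bibitem{Haldane} F.~D.~M. Haldane, \emph{Fractional quantization of the Hall effect: a hierarchy of incompressible quantum fluid states}, Phys. Rev. Lett. \textbf{51} (1983), 605--608.

\bibitem{Hedenmalm} H.~Hedenmalm, \emph{Bloch functions, asymptotic variance, and geometric zero packing}, arXiv:1602.03358.

\bibitem{Hirota} R.~Hirota, \emph{The Direct Method in Soliton Theory}, Cambridge University Press, 2004.

\bibitem{JPR} S.~Janson, J.~Peetre and R.~Rochberg, \emph{Hankel forms and the Fock space}, Rev. Mat. Iberoamericana \textbf{3} (1987), 61--138.

\bibitem{KRA} W.~H. Kleiner, L.~M. Roth and S.~H. Autler, \emph{Bulk solution of Ginzburg--Landau equations for type II superconductors: upper critical field region}, Phys. Rev. \textbf{133} (1964), A1226--A1227.

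\bibitem{Lieb} E.~H. Lieb, \emph{Integral bounds for radar ambiguity functions and Wigner distributions}, J. Math. Phys. \textbf{31} (1990), 594--599.

\bibitem{LW} S.~Luo and J.~Wei, \emph{On ratios of theta functions}, preprint.

\bibitem{Montgomery} H.~L. Montgomery, \emph{Minimal theta functions}, Glasgow Math. J. \textbf{30} (1988), 75--85.

\bibitem{NT} F.~Nicola and P.~Tilli, \emph{The Faber--Krahn inequality for the short-time Fourier transform}, Invent. Math. \textbf{230} (2022), 1--30.

\bibitem{OpenAI} OpenAI, \emph{Universal optimality of the triangular lattice} and \emph{An atomic certificate for triangular-lattice universal optimality}, preprints, September 2026, \url{https://github.com/openai/math}.

\bibitem{Siebert} W.~M. Siebert, \emph{Studies of Woodward's uncertainty function}, Quarterly Progress Report, Research Laboratory of Electronics, MIT, 1958.

\bibitem{Viazovska} M.~Viazovska, \emph{The sphere packing problem in dimension 8}, Ann. of Math. \textbf{185} (2017), 991--1015.

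\bibitem{Zhu} K.~Zhu, \emph{Analysis on Fock Spaces}, Springer, 2012.

\bibitem{Ratio} \emph{The Abrikosov ratio in the lowest Landau level: sharp values, rigidity, and stability}, arXiv:2612.12459.

\bibitem{Rigidity} \emph{Rigidity of the Abrikosov lattice}, arXiv:2612.10083.

\end{thebibliography}

\end{document}
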